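\documentclass[10pt,aps,pra]{revtex4-2}
\usepackage{amsthm,amsmath,amssymb,enumerate,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\trace}{\mathrm{Tr}}
\newcommand{\identity}{\mathbf{1}}
\newcommand{\kb}[1]{|#1\rangle\langle #1|}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\channel}{\mathcal{N}}
\newcommand{\Mset}{\mathcal{M}}
\newcommand{\Hset}{\mathcal{H}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Xset}{\mathcal{X}}
\newcommand{\opR}{\mathbb{R}_{\text{Cl}}}
\newcommand{\inR}{\mathcal{R}_{\text{Cl}}}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{A Short Proof for Classical State Masking over a Quantum Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given for the masking theorem of Pereg, Deppe, and Boche on
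finite-dimensional quantum channels with channel side information (CSI) at the
encoder. It covers the regularized formula for the closed rate-leakage region,
and the single-letter formula for measurement channels with classical CSI that
is masked in full. A change of the auxiliary variable reduces the problem to
ordinary channel coding, with the leakage as an additive input cost. Binning and
the method of types are not needed. In both formulas, the input state is allowed
to depend on the CSI outcome. The original preprint omits this dependence from
its statement, and an example shows that it is necessary.
\end{abstract}

\maketitle

\section{Introduction}
The output of a channel can reveal more than the message. If the channel depends
on a random state, then the receiver also learns something about that state,
which may be private. A sender who knows the state in advance can use this
knowledge to raise the transmission rate, as shown by Gel'fand and Pinsker
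\cite{GP}, or to hide the state. Merhav and Shamai \cite{MS} determined the
tradeoff between the two goals for classical channels.

For classical-quantum channels, coding with channel side information (CSI) at
the encoder was studied by Boche, Cai, and N\"otzel \cite{BCN}. Pereg, Deppe,
and Boche treated masking over quantum channels, first for quantum and
entanglement-assisted communication \cite{PDB1}, and then for classical messages
without assistance \cite{PDB}. In the latter model, Alice measures her CSI
systems, and must hide from Bob both the outcome and a further quantum system.
The main theorem of \cite{PDB} gives a regularized formula for the rate-leakage
region, and a single-letter formula for measurement channels with classical CSI.

The proof in \cite{PDB}, which is the only one that we know of, assigns a bin of
codewords to each message. The covering lemma finds a codeword in the bin that
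is jointly typical with the CSI. Bob decodes it by means of type-class
projectors and the quantum packing lemma \cite{HDW}. The leakage then requires a
separate analysis, because the selected codeword is correlated with the state.

Here we remove this correlation before any code is built. The direct part rests
on two observations.
\begin{enumerate}[A)]
\item If the auxiliary variable is independent of the CSI, then one codeword per
message is enough. The output for each message is a product state, and the
leakage is bounded by a sum of costs of the codeword letters.
\item Any auxiliary variable can be replaced by an independent one. The
replacement preserves the \emph{sum} of the rate and the leakage, so one entropy
inequality controls both. The loss over $k$ channel uses is $O(\log k)$ bits.
\end{enumerate}
The replacement in B) is that of Li and El Gamal \cite[Section V]{LE}, who used
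it to prove the classical Gel'fand--Pinsker theorem. Our contribution is to show
that it also gives the masking bound at no extra cost, even when the output and
the masked system are quantum. The representation lemma that it needs is proved
below in a few lines. We also include a proof of the coding theorem for a
channel without a state. Thus, we assume only the basic entropy inequalities,
elementary probability, and Carath\'eodory's theorem. The converse parts follow
\cite{MS,PDB} in a condensed form.

One correction to the statement is needed. The input states must be indexed by
the CSI outcome as well as by the auxiliary variable. Without this index, which
is missing from the formulas in the arXiv version of \cite{PDB}, the theorem is
false (see Remark~\ref{rem:index} and Example~\ref{ex:xor}). We also make
explicit two conventions that are used in the proofs of \cite{PDB}: regions are
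closed, and classical CSI is masked in full.

\section{Definitions and Related Work}
\subsection{Notation, States, and Information Measures}
All Hilbert spaces have finite dimension, all alphabets are finite, and $\log$
is to base $2$. We write $x^i=(x_1,\ldots,x_i)$ and $x_i^n=(x_i,\ldots,x_n)$.
The symbols $H$ and $I$ denote the von Neumann entropy and mutual information,
with classical variables stored in diagonal registers. Besides the chain rule,
we use three standard facts \cite{Wilde}. Conditioning does not increase
entropy, that is, $H(A|BC)\leq H(A|B)$. If $X$ is classical, then
$H(X|B)\geq 0$. Finally, if a measurement on $B$ recovers $M\in\{1,\ldots,K\}$
with error probability $\eps$, then $H(M|B)\leq 1+\eps\log K$, by data
processing and Fano's inequality.

\subsection{Quantum Channel}
A state-dependent channel consists of a completely positive trace-preserving map
$\channel_{EA\to B}$ and a state $\phi_{E_0EC}$, which may be pure or mixed.
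Alice prepares $A$ and holds the CSI system $E_0$. The system $E$ enters the
channel, Bob receives $B$, and $C$ is to be masked. For $n$ uses, the map is
$\channel^{\otimes n}$ and the state is $\phi^{\otimes n}$.

\begin{definition}\label{def:cl}
A \emph{measurement channel} $\Mset_{EA\to Y}$ applies a fixed positive
operator-valued measure (POVM) to $EA$ and outputs the classical result $Y$. The
CSI is \emph{classical}, written $E_0\equiv S$, if
$\phi_{E_0EC}=\sum_s q(s)\kb{s}\otimes\sigma^s_{EC}$ and Alice's observation is
the sequence $S^n$ itself.
\end{definition}

\subsection{Coding}
\begin{definition}
A masking code of length $n$ with $K$ messages consists of a POVM $\{T^v\}$ on
$E_0^n$, input states $\rho^{m,v}_{A^n}$, and a decoding POVM $\{D_m\}$ on
$B^n$. The message $M$ is uniform and independent of the state systems. Alice
measures $E_0^n$, obtains $V$, and sends $\rho^{M,V}_{A^n}$. With classical CSI,
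$V=S^n$. The error probability $P_e^{(n)}$ is the probability that Bob's outcome
differs from $M$, and the leakage rate is
\begin{align}
\ell^{(n)}=\frac1n I(C^nV;B^n).
\end{align}
A pair $(R,L)$ with $R,L\geq0$ is achievable if there are codes for all $n$,
with $\lceil 2^{nR}\rceil$ messages, such that $P_e^{(n)}\to0$ and
$\limsup_n\ell^{(n)}\leq L$. The masking region $\opR(\channel)$ is the closure
of the set of achievable pairs.
\end{definition}

\subsection{Related Work}
For a channel without a state, the direct coding theorem of Holevo, Schumacher,
and Westmoreland has the following form.

\begin{theorem}[see \cite{Holevo,SW}]\label{theo:HSW}
Let $\rho_{XB}=\sum_x p(x)\kb{x}\otimes\rho_B^x$, and suppose that
$\limsup_n\frac1n\log K_n<I(X;B)$. Draw $K_n$ codewords $x^n(m)$ with all
letters i.i.d.\ according to $p$. Then each codebook has a POVM for
distinguishing the states $\bigotimes_i\rho_B^{x_i(m)}$, such that the error
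probability, averaged over messages and codebooks, tends to zero.
\end{theorem}
Holevo's short argument is recalled in Appendix~\ref{app:tools}.

Shannon \cite{Shannon} reduced coding with causal CSI to this kind of problem by
using functions of the state as input letters. The corresponding classical
masking result is in \cite{MS}. For classical-quantum channels without masking,
the non-causal capacity is the regularization of the causal one
\cite[Theorem 2]{BCN}. Li and El Gamal \cite{LE} extended Shannon's reduction to
classical non-causal coding through their strong functional representation
lemma, which builds on \cite{HJMR}. It states that $X$ can be written as a
function of $S$ and a variable $Z$ independent of $S$, with
\begin{align}
H(X|Z)\leq I(X;S)+\log(I(X;S)+1)+4 .
\end{align}
Sharper bounds were recently found in \cite{Li,FHAL}. We need only a weaker
version, which is proved directly as Lemma~\ref{lemm:F}.

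\section{Main Results}
An \emph{ensemble} for $\channel$ consists of a POVM $\{\Lambda^s_{E_0}\}$, a
conditional distribution $p_{X|S}$, and input states $\varphi_A^{x,s}$. Write
$\trace_{E_0}(\Lambda^s_{E_0}\phi_{E_0EC})=q(s)\sigma^s_{EC}$, where
$\sigma^s_{EC}$ is a state, and discard outcomes with $q(s)=0$. The ensemble
determines the state
\begin{align}
\rho_{SXCB}=\sum_{s,x}q(s)p_{X|S}(x|s)\,\kb{s,x}\otimes
\channel_{EA\to B}(\sigma^s_{EC}\otimes\varphi_A^{x,s})
\label{eq:rho}
\end{align}
and the two values
\begin{align}
r=I(X;B)_\rho-I(X;S),\qquad \ell=I(CS;XB)_\rho .
\label{eq:rl}
\end{align}
Let $\inR(\channel)$ be the set of pairs $(R,L)$ such that $0\leq R\leq r$ and
$L\geq\ell$ for some ensemble.

\begin{theorem}[{cf.\ \cite[Theorem 3]{PDB}}]\label{theo:main}
$\,$
\begin{enumerate}[1)]
\item For every finite-dimensional state-dependent channel
$(\channel_{EA\to B},\phi_{E_0EC})$,
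\begin{align}
\opR(\channel)=\overline{\bigcup_{n\geq1}\frac1n\,\inR(\channel^{\otimes n})}\,.
\label{eq:part1}
\end{align}
\item For every finite-dimensional measurement channel $\Mset_{EA\to Y}$ with
classical CSI $E_0\equiv S$,
\begin{align}
\opR(\Mset)=\bigcup_{p_{X|S},\;\varphi_A^{x,s}}
\left\{\begin{array}{rl}
(R,L):\;0\leq R&\leq I(X;Y)-I(X;S)\\
L&\geq I(CS;XY)_\rho
\end{array}\right\}.
\label{eq:part2}
\end{align}
\end{enumerate}
\end{theorem}
We prove the theorem in Appendix~\ref{app:proof}.

\begin{remark}
The closures are implicit in \cite{PDB}, where both the direct part and the
converse allow an arbitrarily small slack in the rate. The union in
(\ref{eq:part2}) is already closed, by the cardinality bound in
Appendix~\ref{app:card}.
\end{remark}

\begin{remark}
In part 2, the leakage is $\frac1nI(C^nS^n;Y^n)$, as in the converse proof of
\cite{PDB}. One could instead let Alice apply any POVM to $S^n$, and count only
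its outcome $V$ in the leakage. If $C$ contains a copy of $S$, this gives the
same region. Indeed, sending $\sum_v\Pr(v|s^n)\rho^{m,v}_{A^n}$ preserves the
error probability, and $I(C^nS^n;Y^n)\leq I(C^nV;Y^n)$. For general $C$, it is a
different problem. When $C$ is trivial and $Y=S$, an encoder that measures
nothing has no leakage, while (\ref{eq:part2}) requires $L\geq H(S)$.
\end{remark}

\begin{remark}\label{rem:index}
The formulas in \cite{PDB} are printed with $\varphi_A^x$ in place of
$\varphi_A^{x,s}$. The second index appears to be intended, since it occurs in
the leakage analysis there, and the encoder of \cite[Example 1]{PDB} uses it.
Our direct part includes the printed one as a special case. The printed converse
fails, as we now show.
\end{remark}

\begin{example}\label{ex:xor}
Let $|\phi_{E_0EC}\rangle=(|000\rangle+|111\rangle)/\sqrt2$. The channel
measures the qubits $E$ and $A$ in the computational basis, with results
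$\hat E$ and $\hat A$, and outputs $Y=\hat E\oplus\hat A$. Alice can learn
$\hat E$ from $E_0$ and add it to her message bit. Then $Y^n=M$, so $(1,0)$ is
achievable.

Now take any ensemble for $n$ uses whose input states depend only on $x$. Given
$X$, the sequences $\hat A^n$ and $\hat E^n$ are independent. Moreover,
$\hat E^n$ is uniform and $X-S-\hat E^n$ is a Markov chain. Hence,
\begin{align}
I(X;Y^n)\leq n-H(Y^n|X\hat A^n)=n-H(\hat E^n|X)=I(X;\hat E^n)\leq I(X;S),
\end{align}
and such ensembles give no positive rate. The same calculation applies when
$E_0$, $E$, and $C$ are copies of a uniform classical bit. Thus, both parts of
the theorem need the second index.
\end{example}

\section{Summary and Concluding Remarks}
We have derived the masking theorem of \cite{PDB}, with CSI-dependent input
states, from coding for a channel without a state. The reason that masking needs
no separate treatment is the identity
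\begin{align}
r+\ell=I(XCS;B)_\rho ,
\end{align}
which follows from (\ref{eq:h}) below. A classical sum of this form also appears
in state amplification \cite{KSC}. Our change of auxiliary variable leaves the
right-hand side fixed, so the leakage grows by exactly the amount of rate that
is lost. The argument uses finite alphabets, and it does not remove the
regularization for a general quantum channel.

\appendix
\section{Cardinality Bound}\label{app:card}
This appendix is used only to show that the union in (\ref{eq:part2}) is closed.
Fix the CSI measurement. Given $X=x$, the state of $CSB$ is a fixed linear
function of
$\omega^x_{SA}=\sum_sp_{S|X}(s|x)\kb{s}\otimes\varphi_A^{x,s}$. Write
\begin{align}
r=H(B)-H(S)+[H(S|X)-H(B|X)],\qquad \ell=H(CS)-[H(CS|BX)],
\end{align}
and vary $p_X$ while keeping the states $\omega^x$ fixed. The two brackets are
averages over $x$. The other terms, and the distribution $q$, are determined by
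the average $\sum_xp_X(x)\omega^x$, which has $|\Sset|(\dim\Hset_A)^2-1$ real
parameters. By Carath\'eodory's theorem, all of these averages can be preserved
with $|\Xset|\leq|\Sset|(\dim\Hset_A)^2+2$. The ensembles on an alphabet of this
size form a compact set, on which $(r,\ell)$ is continuous. Hence the union is
closed. \qed

\section{Information Theoretic Tools}\label{app:tools}
\subsection{Functional Representation}
The construction below is from \cite[Remark 1]{LE}. Flamich \emph{et al.}
\cite[Theorem 5]{FHAL} bound its entropy by applying Jensen's inequality to
weights that depend on the arrival times. Our estimate is of the same kind, with
a cruder weight that keeps the calculation short. Define
\begin{align}
\Delta(d)=\log\big(2+2\ln(1+d)\big).
\end{align}

\begin{lemma}\label{lemm:F}
For every distribution $p_{SX}$ on $\Sset\times\Xset$, there is a random
function $F:\Sset\to\Xset$, independent of $S$, such that $X=F(S)$ satisfies
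$(S,X)\sim p_{SX}$ and
\begin{align}
H(X|F)\leq I(X;S)+\Delta(|\Xset|).
\end{align}
\end{lemma}

\begin{proof}
Let $Z=(Z_x)_{x\in\Xset}$ be i.i.d.\ exponential variables of mean $1$,
independent of $S$. Let $F(s)$ minimize $Z_x/p(x|s)$ over the letters $x$ with
$p(x|s)>0$. These ratios are independent exponential variables whose rates
$p(x|s)$ sum to $1$. Hence, $F(s)\sim p(\cdot|s)$, and the minimum has mean $1$.
Put $d=|\Xset|$ and $W_x=Z_x+1/d$. Then
\begin{align}
H(X|F)-I(X;S)=\Ex\log\frac{W_X}{p(X|S)}+\Ex\log\frac{p(X)}{p(X|F)\,W_X}.
\label{eq:split}
\end{align}
Since $\Ex[1/p(X|S)]\leq d$, the first fraction has mean at most $2$. Given $Z$,
the distribution of $X$ is $p(\cdot|F)$, so the second fraction has mean at most
\begin{align}
\sum_xp(x)\,\Ex\frac1{W_x}
\leq\int_0^1\frac{dz}{z+1/d}+\int_1^\infty e^{-z}dz\leq\ln(1+d)+1 .
\end{align}
Apply Jensen's inequality to each term in (\ref{eq:split}).
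\end{proof}

\subsection{Coding without a Channel State}
We recall Holevo's proof of Theorem~\ref{theo:HSW} \cite{Holevo,Holevo2}.
Nothing in this subsection is new, and a reader who knows the theorem may skip
it.

Choose $\delta>0$ with $\limsup_n\frac1n\log K_n<I(X;B)-2\delta$, and let
$\rho_m=\bigotimes_i\rho_B^{x_i(m)}$. Let $\Pi$ be the spectral projector of
$\rho_B^{\otimes n}$ for eigenvalues at most $2^{-n(H(B)-\delta)}$. Let $\Pi_m$
be that of $\rho_m$ for eigenvalues at least $2^{-n(H(B|X)+\delta)}$, so that
$\trace\,\Pi_m\leq2^{n(H(B|X)+\delta)}$. The law of large numbers, applied to
the logarithms of the eigenvalues, gives $\trace(\Pi\rho_B^{\otimes n})\to1$ and
$\Ex\,\trace(\Pi_m\rho_m)\to1$.

Set $G=\sum_m\Pi\Pi_m\Pi$, with support projector $P\preceq\Pi$, and take
inverses on the support. The operators $D_m=G^{-1/2}\Pi_mG^{-1/2}$ sum to $P$,
so they can be completed to a POVM. We use
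$T^\dagger T\succeq T+T^\dagger-\identity$ for $T=\Pi_mG^{-1/2}$, and then
$2t^{-1/2}\geq3-t$ for $t>0$. As $0\preceq\Pi_m\rho_m\preceq\rho_m$, this gives
\begin{align}
\trace(D_m\rho_m)\geq2\,\trace(G^{-1/2}\Pi_m\rho_m)-1
\geq3\,\trace(P\Pi_m\rho_m)-\trace(G\rho_m)-1 .
\end{align}
The range of $\Pi\Pi_m$ lies in the support of $G$, so
$P\Pi_m=P\Pi\Pi_m=\Pi\Pi_m$. It follows that
\begin{align}
1-\trace(D_m\rho_m)\leq3\,\trace[(\identity-\Pi)\rho_m]
+3\,\trace[(\identity-\Pi_m)\rho_m]+\sum_{m'\neq m}\trace(\Pi\rho_m\Pi\,\Pi_{m'}).
\end{align}
Since $\Ex\rho_m=\rho_B^{\otimes n}$, the first two terms tend to zero in
expectation. Since the codewords are independent, the last sum has expectation
at most $K_n2^{-n(I(X;B)-2\delta)}\to0$. \qed

\section{Proof of Theorem~\ref{theo:main}}\label{app:proof}
\subsection*{Part 1}
\subsection{Direct Part}
Call an ensemble \emph{independent} if $X$ is independent of $S$.

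\subsubsection{Coding for an Independent Ensemble}
Fix an independent ensemble, and let $\rho^x_{CSB}$ be the state (\ref{eq:rho})
given $X=x$. Define the cost $c(x)=I(CS;B)_{\rho^x}$. The marginal $\rho^x_{CS}$
does not depend on $x$, so $\Ex\,c(X)=I(CS;B|X)=\ell$.

Suppose that $\limsup_n\frac1n\log K_n<r=I(X;B)$, or that $K_n=1$ for all $n$.
Draw $K_n$ codewords with letters i.i.d.\ according to $p_X$. To send $m$, Alice
measures each $E_{0,i}$ with $\{\Lambda^s\}$, obtains $s_i$, and transmits
$\varphi_A^{x_i(m),s_i}$. Thus $V=S^n$, and the state of $C^nS^nB^n$ given $m$
is $\bigotimes_i\rho^{x_i(m)}_{CSB}$. As $M$ is independent of $C^nS^n$, every
codebook satisfies
\begin{align}
\ell^{(n)}\leq\frac1nI(C^nS^n;B^n|M)
=\frac1{nK_n}\sum_{m}\sum_{i=1}^nc(x_i(m))=:\bar c .
\label{eq:cost}
\end{align}
By Theorem~\ref{theo:HSW} and the law of large numbers,
$\Ex\big[P_e^{(n)}+|\bar c-\ell|\big]\to0$. Hence, some sequence of codebooks
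has $P_e^{(n)}\to0$ and $\limsup_n\ell^{(n)}\leq\ell$.

\subsubsection{Making the Ensemble Independent}
In any ensemble, the state of $C$ given $(s,x)$ is $\sigma^s_C$, so
$I(CS;X)=I(S;X)$. By the chain rule,
\begin{align}
r=H(B)-h,\qquad \ell=h-H(B|CSX),\qquad\text{where }\;h=I(X;S)+H(B|X).
\label{eq:h}
\end{align}
Take $F$ from Lemma~\ref{lemm:F}. Form an independent ensemble with the same
POVM, the auxiliary variable $F$, and the input states $\varphi_A^{f(s),s}$. Its
alphabet is the finite set of functions $f:\Sset\to\Xset$.

With $X=F(S)$, the state of $SXCB$ is still exactly (\ref{eq:rho}), and the
state of $CB$ given $(S,F)$ depends only on $(S,X)$. Hence, $H(B)$ is unchanged
and $H(B|CSF)=H(B|CSX)$. The only quantity in (\ref{eq:h}) that changes is $h$,
which becomes
\begin{align}
H(B|F)\leq H(XB|F)\leq H(X|F)+H(B|X)\leq h+\Delta(|\Xset|).
\label{eq:key}
\end{align}
The new values therefore satisfy $r'\geq r-\Delta(|\Xset|)$ and
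$\ell'\leq\ell+\Delta(|\Xset|)$.

\subsubsection{Removing the Loss}
Let $(R,L)\in\frac1j\inR(\channel^{\otimes j})$, and take $k$ copies of a
corresponding ensemble. This is an ensemble for $\channel^{\otimes jk}$ with
alphabet $\Xset^k$. The previous step turns it into an independent one with
\begin{align}
r'\geq jk(R-\eta_k),\qquad\ell'\leq jk(L+\eta_k),\qquad
\eta_k=\frac{\Delta(|\Xset|^k)}{jk}=O\Big(\frac{\log k}{k}\Big).
\end{align}
Use the code of the first step on $\lfloor n/(jk)\rfloor$ blocks of length $jk$,
and send a fixed state in the remaining positions. Those positions are in a
product state with the rest, and they add at most $2jk\log\dim\Hset_B$ bits of
leakage in total. Thus, $(R',L+\eta_k)$ is achievable whenever $0<R'<R-\eta_k$
or $R'=0$. Letting $k\to\infty$ shows that $(R,L)$ belongs to the closed set
$\opR(\channel)$.

\subsection{Converse Part}
Take a sequence of codes that achieves $(R,L)$. Fano's inequality gives
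$H(M|B^n)=o(n)$. Since $M$ is classical, we obtain
\begin{align}
I(M;B^n)\geq nR-o(n),\qquad
I(C^nV;MB^n)\leq I(C^nV;B^n)+H(M|B^n)\leq nL+o(n).
\label{eq:fano}
\end{align}
The encoder is itself an independent ensemble for $\channel^{\otimes n}$, with
$X=M$, $S=V$, and input states $\rho^{m,v}_{A^n}$. Its values are
$r=I(M;B^n)\geq0$ and $\ell=I(C^nV;MB^n)$. By (\ref{eq:fano}), the points
$(\min\{R,r/n\},\max\{L,\ell/n\})\in\frac1n\inR(\channel^{\otimes n})$ converge
to $(R,L)$. This proves (\ref{eq:part1}).

\subsection*{Part 2}
For achievability, apply the direct part with $j=1$ and $\Lambda^s=\kb{s}$.
Alice reads $S_i$ in the remaining positions too, so that $V=S^n$.

For the converse, take a sequence of codes that achieves $(R,L)$, and set
$U_i=(M,Y^{i-1},S_{i+1}^n)$ as in \cite{GP,MS,PDB}. We first check that these
variables define an ensemble. Given $(M,S^n)$, the systems $E_iC_i$ are in the
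state $\sigma^{S_i}$, in a product with all other systems. The measurements that
produce $Y^{i-1}$ do not act on $E_iC_i$, so this remains true given
$(M,S^n,Y^{i-1})$. Now average over $S^{i-1}$. Given $U_i=u$ and $S_i=s$, the
state of $E_iC_iA_i$ before the $i$th channel use then has the form
$\sigma^s_{EC}\otimes\varphi_A^{(i,u),s}$. These input states, together with
$p_{X|S}(i,u|s)=\frac1n\Pr(U_i=u|S_i=s)$, form an ensemble. Its state
(\ref{eq:rho}) is that of
\begin{align}
S=S_J,\qquad X=(J,U_J),\qquad C=C_J,\qquad Y=Y_J,
\end{align}
where $J$ is an independent uniform index in $\{1,\ldots,n\}$.

For $i<n$, the tuples $(U_i,Y_i)$ and $(U_{i+1},S_{i+1})$ consist of the same
variables. Hence, the following sum telescopes:
\begin{align}
n[H(Y|X)-H(S|X)]=\sum_{i=1}^n[H(U_iY_i)-H(U_iS_i)]
=H(MY^n)-H(MS^n)=H(Y^n|M)-nH(S).
\end{align}
Since $H(Y^n)\leq nH(Y)$, the rate of the ensemble satisfies
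\begin{align}
nr=nH(Y)-H(Y^n|M)\geq I(M;Y^n)\geq0 .
\end{align}
Since conditioning does not increase entropy, its leakage satisfies
\begin{align}
n\ell&=H(C^nS^n)-\sum_{i=1}^nH(C_iS_i|U_iY_i)\nonumber\\
&\leq H(C^nS^n)-\sum_{i=1}^nH(C_iS_i|MY^nC_{i+1}^nS_{i+1}^n)=I(C^nS^n;MY^n).
\end{align}
By (\ref{eq:fano}) with $V=S^n$, we have $r\geq R-o(1)$ and $\ell\leq L+o(1)$.
The union in (\ref{eq:part2}) is closed by Appendix~\ref{app:card}, so it
contains $(R,L)$, and hence all of $\opR(\Mset)$. \qed

\begin{thebibliography}{99}
\bibitem{GP} S.~I. Gel'fand and M.~S. Pinsker, Coding for channel with random
parameters, Probl. Control Inf. Theory \textbf{9}, 19 (1980).

\bibitem{MS} N.~Merhav and S.~Shamai, Information rates subject to state
masking, IEEE Trans. Inf. Theory \textbf{53}, 2254 (2007).

\bibitem{BCN} H.~Boche, N.~Cai, and J.~N\"otzel, The classical-quantum channel
with random state parameters known to the sender, J. Phys. A \textbf{49}, 195302
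(2016), arXiv:1506.06479.

\bibitem{PDB1} U.~Pereg, C.~Deppe, and H.~Boche, Quantum channel state masking,
IEEE Trans. Inf. Theory \textbf{67}, 2245 (2021).

\bibitem{PDB} U.~Pereg, C.~Deppe, and H.~Boche, Classical state masking over a
quantum channel, Phys. Rev. A \textbf{105}, 022442 (2022), arXiv:2109.12647. Our
comments and numbering refer to the arXiv version.

\bibitem{HDW} M.-H. Hsieh, I.~Devetak, and A.~Winter, Entanglement-assisted
capacity of quantum multiple-access channels, IEEE Trans. Inf. Theory
\textbf{54}, 3078 (2008).

\bibitem{LE} C.~T. Li and A.~El~Gamal, Strong functional representation lemma
and applications to coding theorems, IEEE Trans. Inf. Theory \textbf{64}, 6967
(2018), arXiv:1701.02827.

\bibitem{Wilde} M.~M. Wilde, \emph{Quantum Information Theory}, 2nd ed.
(Cambridge University Press, 2017).

\bibitem{Holevo} A.~S. Holevo, The capacity of the quantum channel with general
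signal states, IEEE Trans. Inf. Theory \textbf{44}, 269 (1998).

\bibitem{SW} B.~Schumacher and M.~D. Westmoreland, Sending classical information
via noisy quantum channels, Phys. Rev. A \textbf{56}, 131 (1997).

\bibitem{Shannon} C.~E. Shannon, Channels with side information at the
transmitter, IBM J. Res. Dev. \textbf{2}, 289 (1958).

\bibitem{HJMR} P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan, The
communication complexity of correlation, IEEE Trans. Inf. Theory \textbf{56},
438 (2010).

\bibitem{Li} C.~T. Li, The optimal constant for one-shot channel simulation and
strong functional representation lemma, arXiv:2611.13397 (2026).

\bibitem{FHAL} G.~Flamich, S.~Hill, F.~Alajaji, and T.~Linder, Functional
information, optimal channel simulation and lossy source coding,
arXiv:2611.20279 (2026).

\bibitem{KSC} Y.-H. Kim, A.~Sutivong, and T.~M. Cover, State amplification, IEEE
Trans. Inf. Theory \textbf{54}, 1850 (2008).

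\bibitem{Holevo2} A.~S. Holevo, Coding theorems for quantum channels,
arXiv:quant-ph/9809023 (1998).
\end{thebibliography}

\end{document}
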